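# A SHORT EXISTENCE PROOF FOR A MIXED SYSTEM WITH MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Abdi and Saïdi for two coupled differential inclusions in a separable Hilbert space, one driven by a continuous Stieltjes measure and the other by the Lebesgue measure. The operators are maximal monotone, with relatively ball-compact domains and minimal sections of linear growth. Their variation in the pseudo-distance is continuous and bounded in the first inclusion, and absolutely continuous in the second. The perturbations, one of them of integral type, are Carathéodory maps of linear growth. The proof uses step functions on dyadic grids and one telescoping inequality. No derivative of an approximate solution is needed.

*2020 Mathematics Subject Classification.* Primary 34A60; Secondary 34G25, 47H05.

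*Key words and phrases.* Differential inclusion, maximal monotone operator, pseudo-distance, integral perturbation, catching-up scheme.

## 1. Introduction and background material

Let $H$ be a real separable Hilbert space, let $I=[0,T]$ with $T>0$, and let $\rho:I\to[0,+\infty[$ be continuous and nondecreasing. This paper concerns the system

$$
\begin{cases}
-\dfrac{du}{d\rho}(t)\in B_1(t)u(t)+\displaystyle\int_0^t f_1(t,s,x(s),u(s))\,d\rho(s) & d\rho\text{-a.e. }t\in I,\\[2mm]
-\dot x(t)\in B_2(t)x(t)+f_2(t,x(t),u(t)) & \text{a.e. }t\in I,\\[1mm]
(u(0),x(0))=(u_0,x_0)\in \mathrm D(B_1(0))\times \mathrm D(B_2(0)),
\end{cases}\tag{1.1}
$$

where $B_1(t)$ and $B_2(t)$ are maximal monotone operators. Abdi and Saïdi [1, Theorem 2.1] proved that (1.1) has a solution when the operators vary regularly in the pseudo-distance, their domains are relatively ball-compact, and their minimal sections and the Carathéodory maps $f_1,f_2$ grow at most linearly. Our purpose is to prove this theorem, with its estimates, by a simpler argument. We do not revisit the uniqueness and optimal control results of [1].

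The study of a single inclusion of this type goes back to Vladimirov [14] and to Kunze and Monteiro Marques [10]; for perturbed problems with bounded variation, see [2, 3, 13]. Recent results on integral perturbations with Lipschitz-type kernels and absolutely continuous data can be found in [8] for sweeping processes and in [9] for maximal monotone operators.

The proof in [1] follows a pattern that also appears in [2]. The points of an implicit scheme are interpolated, the derivatives of the interpolants are bounded in $L^2$, and Mazur's lemma is applied to a weakly convergent subsequence. The limit is then identified through several lemmas from [10] on the convergence of operators and of their minimal sections. In [1], this is carried out for each inclusion in turn.

We keep the implicit scheme, which descends from Moreau's catching-up algorithm [12], and simplify its analysis in two ways.

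First, we use step functions on nested grids. Each dyadic time eventually belongs to all the grids, so the compactness assumption applies there directly.

Second, we test all the steps in a dyadic interval against one point of the graph of one operator, using only the definition of the pseudo-distance. The sum telescopes, and the error is quadratic in the measure of the interval. The resulting inequality passes to the limit under pointwise convergence, and shrinking the interval gives the inclusion. The same computation serves for both lines of (1.1).

Testing against the graph is Minty's device [11]. Passing through an integrated inequality is the idea behind Bénilan's integral solutions [4] (see also [5, Chapter III], and [7] for integral formulations of sweeping processes). Our contribution is to use these ideas in the local form (2.9) below, which replaces both the weak convergence of derivatives and the approximation of minimal sections. Apart from basic Hilbert space and integration theory, we quote only Minty's theorem and the Radon–Nikodym theorem.

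The rest of this section fixes the notation and proves two elementary lemmas. Section 2 contains the theorem and its proof.

For an operator $A:H\to2^H$, we write $\mathrm D(A)$ for its domain and $Gr(A)$ for its graph. A subset of $H$ is *relatively ball-compact* if its intersection with every closed ball is relatively compact. If $A$ is maximal monotone, then, by maximality,

$$
\langle q-y,\,v-p\rangle\le0\ \text{ for all }(v,y)\in Gr(A)\quad\Longrightarrow\quad p\in \mathrm D(A)\text{ and }q\in Ap. \tag{1.2}
$$

For $p\in\mathrm D(A)$, the element of least norm of the closed convex set $Ap$ is denoted by $A^0p$.

**Proposition 1.1** (Minty [11]; see [5, Chapter II]). *If $A$ is maximal monotone and $h>0$, then every element of $H$ can be written as $p+hq$ with $(p,q)\in Gr(A)$.*

**Definition 1.2** ([14]). The pseudo-distance between two maximal monotone operators is

$$
\operatorname{dis}(A,A')=\sup\left\{\frac{\langle q'-q,\,p-p'\rangle}{1+\|q\|+\|q'\|}:\ (p,q)\in Gr(A),\ (p',q')\in Gr(A')\right\}.
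$$

By (1.2), $\operatorname{dis}(A,A')\le0$ implies $A=A'$. The next lemma is a variant of a resolvent estimate from [10].

**Lemma 1.3.** *Let $A,A'$ be maximal monotone with $\operatorname{dis}(A,A')\le\delta$, where $\delta\ge0$. Let $p\in\mathrm D(A)$, $e\in H$ and $h\ge0$. If $h=0$, assume that $\delta=0$ and $e=0$. Then there is $(p',q')\in Gr(A')$ such that*

$$
p'-p+e+hq'=0,\qquad \|p'-p\|\le\|e\|+h(1+\|A^0p\|)+2\delta .
$$

*Proof.* Put $q=A^0p$. If $h=0$, then $A'=A$ and we take $(p',q')=(p,q)$. If $h>0$, Proposition 1.1 gives $(p',q')\in Gr(A')$ with $hq'=p-p'-e$. Set $r=\|p'-p\|$ and $R=\|e\|+h(1+\|q\|)$. Then

$$
r^2-Rr\le h\langle q'-q,\,p-p'\rangle\le\delta\,(h+h\|q\|+h\|q'\|)\le\delta(R+r).
$$

Either $r\le R$, or the right side is at most $2\delta r$ and $r\le R+2\delta$. ∎

Now let $\mu$ be a finite Borel measure on $I$ without atoms. We use the Radon–Nikodym theorem for Hilbert-valued measures in the following form.

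**Proposition 1.4** (see [6, Chapter III]). *Let $w:I\to H$ satisfy $\|w(t)-w(s)\|\le\int_s^t\psi\,d\mu$ for all $s\le t$, where $\psi\ge0$ is $\mu$-integrable. Then there is a $\mu$-integrable map $\frac{dw}{d\mu}$ such that $\|\frac{dw}{d\mu}\|\le\psi$ and $w(t)=w(0)+\int_0^t\frac{dw}{d\mu}\,d\mu$ for all $t\in I$.*

The *dyadic points of order $n$* are the points $kT2^{-n}$, $0\le k\le2^n$. The *dyadic intervals of order $n$* are the intervals $[a,b[$ between consecutive such points. We denote by $\pi_n(t)$ the largest dyadic point of order $n$ not exceeding $t$. For $t<T$, we denote by $J_n(t)$ the dyadic interval of order $n$ containing $t$. The union of the $\mu$-null dyadic intervals is $\mu$-null, so for integrable $g$ the averages

$$
P_ng(t)=\frac1{\mu(J_n(t))}\int_{J_n(t)}g\,d\mu
$$

are defined for all $n$ at $\mu$-almost every $t$.

**Lemma 1.5.** *If $g$ is $\mu$-integrable with values in a separable Hilbert space, then a subsequence of $(P_ng)$ converges to $g$ $\mu$-almost everywhere.*

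*Proof.* The linear maps $P_n$ have norm at most one on $L^1(\mu)$. For continuous $g$, uniform continuity gives $P_ng\to g$ in $L^1(\mu)$. By density this holds for every integrable $g$, and a subsequence then converges almost everywhere. ∎

## 2. Main result

A *solution* of (1.1) is a pair $(u,x)$ satisfying (1.1), where $u$ is continuous with bounded variation and has a density $\frac{du}{d\rho}$ with respect to $d\rho$, and $x$ is absolutely continuous. Measurability refers to the completion of $d\rho\otimes d\rho$ for $f_1$, and to the Lebesgue measure for $f_2$. In particular, Borel measurability suffices. Densities are determined only up to null sets, so bounds stated at every point refer to suitable representatives.

**Theorem 2.1.** *Let $\rho,\alpha:I\to[0,+\infty[$ be nondecreasing with $\rho(0)=\alpha(0)=0$, where $\rho$ is continuous and $\alpha$ is absolutely continuous. Let $c,d,m,l\ge0$. Suppose that the maximal monotone operators $B_1(t),B_2(t)$, $t\in I$, satisfy the following conditions:*

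$(H_1)$ *For $s\le t$ in $I$,*
$$\operatorname{dis}(B_1(t),B_1(s))\le\rho(t)-\rho(s),\qquad \operatorname{dis}(B_2(t),B_2(s))\le\alpha(t)-\alpha(s).$$

$(H_2)$ *For $t\in I$, one has $\|B_1^0(t)p\|\le c(1+\|p\|)$ on $\mathrm D(B_1(t))$ and $\|B_2^0(t)p\|\le d(1+\|p\|)$ on $\mathrm D(B_2(t))$.*

$(H_3)$ *For $t\in I$, the sets $\mathrm D(B_1(t))$ and $\mathrm D(B_2(t))$ are relatively ball-compact.*

*Suppose that $f_1:I\times I\times H\times H\to H$ and $f_2:I\times H\times H\to H$ satisfy:*

(i) *Both maps are measurable in the time variables for each $(p,q)\in H\times H$, and continuous in $(p,q)$ for each value of the time variables.*

(ii) *For all values of the variables,*
$$\|f_1(t,s,p,q)\|\le m(1+\|p\|+\|q\|),\qquad\|f_2(t,p,q)\|\le l(1+\|p\|+\|q\|).$$

*Then, for every $(u_0,x_0)\in\mathrm D(B_1(0))\times\mathrm D(B_2(0))$, problem (1.1) has a solution $(u,x)$ such that, for all $t\in I$, $u(t)\in\mathrm D(B_1(t))$, $x(t)\in\mathrm D(B_2(t))$ and*

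$$
\Big\|\frac{du}{d\rho}(t)\Big\|\le L,\qquad\|\dot x(t)\|\le L(1+\dot\alpha(t)). \tag{2.1}
$$

*Here $L=CM$, where*

$$
K=\max\{c,d,l,m\rho(T)\},\qquad C=2K+3,\qquad M=(1+\|u_0\|+\|x_0\|)\,e^{C(T+\rho(T)+\alpha(T))}.
$$

*Proof.* We first put the two inclusions in the same form. Write $w=(w_1,w_2)$ for $(u,x)$, and set

$$
\mu_1=d\rho,\quad\theta_1=1,\qquad\mu_2=dt,\quad\theta_2=1+\dot\alpha,\qquad\nu_j=\theta_j\mu_j\quad(j=1,2).
$$

These measures are finite and have no atoms, and $\mu_j\le\nu_j$. By $(H_1)$,

$$
\operatorname{dis}(B_j(t),B_j(s))\le\nu_j([s,t])\qquad(s\le t). \tag{2.2}
$$

For a bounded Borel map $w:I\to H\times H$, put

$$
F_1(w)(t)=\int_0^tf_1(t,s,w_2(s),w_1(s))\,d\rho(s),\qquad F_2(w)(t)=f_2(t,w_2(t),w_1(t)).
$$

By (i), (ii) and Fubini's theorem, $F_j(w)$ is defined $\mu_j$-almost everywhere and is $\mu_j$-measurable. Its value at $t$ depends only on $w|_{[0,t]}$, and

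$$
\|F_j(w)(t)\|\le K\Big(1+\sup_{s\le t}\big(\|w_1(s)\|+\|w_2(s)\|\big)\Big). \tag{2.3}
$$

We have to solve $-\frac{dw_j}{d\mu_j}(t)\in B_j(t)w_j(t)+F_j(w)(t)$ $\mu_j$-a.e., for $j=1,2$.

**Part 1: Construction of step functions.** Fix $n$, and put $t_k=kT2^{-n}$ and $I_k=[t_k,t_{k+1}[$. We construct a map $w^n$, constant on each $I_k$, such that $w^n(0)=(u_0,x_0)$ and $w^n_j(t_k)\in\mathrm D(B_j(t_k))$.

Suppose that $w^n(t_0),\dots,w^n(t_k)$ have been chosen, with $k<2^n$, and let

$$
M_k=1+\max_{i\le k}\big(\|w_1^n(t_i)\|+\|w_2^n(t_i)\|\big).
$$

Then $w^n$ is known on $[0,t_{k+1}[$, so $F_j(w^n)$ is known on $I_k$. Apply Lemma 1.3 to $A=B_j(t_k)$ and $A'=B_j(t_{k+1})$, with

$$
p=w_j^n(t_k),\qquad h=\mu_j(I_k),\qquad\delta=\nu_j(I_k),\qquad e=\int_{I_k}F_j(w^n)\,d\mu_j .
$$

Note that $h=0$ forces $\delta=0$ and $e=0$. We obtain $(w^n_j(t_{k+1}),q^n_{j,k})\in Gr(B_j(t_{k+1}))$ such that

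$$
w_j^n(t_{k+1})-w_j^n(t_k)+\int_{I_k}F_j(w^n)\,d\mu_j=-\mu_j(I_k)\,q^n_{j,k}. \tag{2.4}
$$

By (2.3) and $(H_2)$, $\|e\|\le KM_kh$ and $\|A^0p\|\le KM_k$. The estimate of the lemma therefore gives

$$
\|w_j^n(t_{k+1})-w_j^n(t_k)\|\le CM_k\,\nu_j(I_k). \tag{2.5}
$$

Hence $M_{k+1}\le M_k\big(1+C\nu_1(I_k)+C\nu_2(I_k)\big)$. Since $1+r\le e^r$, it follows that $M_k\le M$ for all $k\le 2^n$. From (2.5) and (2.4) we now get

$$
\|w_j^n(t)-w_j^n(s)\|\le L\,\nu_j([\pi_n(s),t])\qquad(s\le t), \tag{2.6}
$$

$$
\mu_j(I_k)\,\|q^n_{j,k}\|\le2L\,\nu_j(I_k). \tag{2.7}
$$

**Part 2: Convergence.** If $s$ is a dyadic point, then for all large $n$ the vector $w_j^n(s)$ lies in $\mathrm D(B_j(s))$ and has norm at most $M$. By $(H_3)$ and a diagonal argument, a subsequence of $(w^n)$ converges at every dyadic point. From now on, $n$ runs through this subsequence.

Let $t\in I$. For a dyadic point $s\le t$ and all large $n$, (2.6) gives $\|w_j^n(t)-w_j^n(s)\|\le L\nu_j([s,t])$. This bound can be made arbitrarily small by the choice of $s$. Thus $(w^n(t))$ is a Cauchy sequence; call its limit $w(t)$. Then $w(0)=(u_0,x_0)$, and (2.6) yields

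$$
\|w_j(t)-w_j(s)\|\le L\,\nu_j([s,t])=\int_s^tL\theta_j\,d\mu_j\qquad(s\le t).
$$

So $w_1$ is continuous with bounded variation and $w_2$ is absolutely continuous. By Proposition 1.4, the densities $\frac{dw_j}{d\mu_j}$ exist and satisfy (2.1). Finally, (i), (ii) and dominated convergence (on $I\times I$ when $j=1$) give

$$
F_j(w^n)\to F_j(w)\quad\text{in }L^1(\mu_j). \tag{2.8}
$$

**Part 3: The inclusions.** Fix $j$, omit it from $B_j,\mu_j,\nu_j,\theta_j,q^n_{j,k}$, and put

$$
z=\frac{dw_j}{d\mu}+F_j(w).
$$

We claim that, for every dyadic interval $J=[a,b[$, every $t\in J$ and every $(v,y)\in Gr(B(t))$,

$$
\Big\langle\int_Jz\,d\mu+\mu(J)\,y,\ w_j(t)-v\Big\rangle\le C_y\,\nu(J)^2, \tag{2.9}
$$

where $C_y=(1+L)(1+\|y\|+2L)$.

Take $n$ at least as large as the order of $J$, and let $I_k\subset J$. By (2.2) and Definition 1.2,

$$
\langle q_k^n-y,\ v-w_j^n(t_{k+1})\rangle\le\nu(J)\,(1+\|y\|+\|q_k^n\|).
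$$

By (2.6), $\|w_j^n(t_{k+1})-w_j^n(t)\|\le L\nu(J)$. Therefore

$$
\langle y-q_k^n,\ w_j^n(t)-v\rangle\le(1+L)\,\nu(J)\,(1+\|y\|+\|q_k^n\|).
$$

Multiply by $\mu(I_k)$ and sum over all $I_k\subset J$. The left side telescopes by (2.4), and the right side is bounded using (2.7) and $\mu\le\nu$. We obtain

$$
\Big\langle w_j^n(b)-w_j^n(a)+\int_JF_j(w^n)\,d\mu+\mu(J)\,y,\ w_j^n(t)-v\Big\rangle\le C_y\,\nu(J)^2 .
$$

Letting $n\to\infty$ and using (2.8) proves (2.9).

Now apply Lemma 1.5 to $(z,\theta):I\to H\times\mathbb R$. There are a $\mu$-null set $N$ and a sequence of orders $i\to\infty$ along which, for every $t\notin N$, one has $\mu(J_i(t))>0$, $P_iz(t)\to z(t)$ and $P_i\theta(t)\to\theta(t)<+\infty$. The set $N$ does not depend on $(v,y)$. For $t\notin N$, take $J=J_i(t)$ in (2.9) and divide by $\mu(J)$:

$$
\langle P_iz(t)+y,\ w_j(t)-v\rangle\le C_y\,P_i\theta(t)\,\nu(J_i(t)).
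$$

The right side tends to zero because $\nu$ has no atoms. Hence $\langle-z(t)-y,\,v-w_j(t)\rangle\le0$ for all $(v,y)\in Gr(B(t))$. By (1.2), $-z(t)\in B(t)w_j(t)$. For $j=1,2$, these are the two inclusions in (1.1).

It remains to check that $w_j(t)\in\mathrm D(B(t))$ for every $t\in I$. Since $w_j^n(t)=w_j^n(\pi_n(t))$, the vector $\zeta_n=B^0(\pi_n(t))w_j^n(t)$ is defined, and $\|\zeta_n\|\le KM$. Let $\zeta$ be the weak limit of a subsequence. For $(v,y)\in Gr(B(t))$, (2.2) gives

$$
\langle\zeta_n-y,\ v-w_j^n(t)\rangle\le\nu([\pi_n(t),t])\,(1+KM+\|y\|)\to0 .
$$

Thus $\langle\zeta-y,\,v-w_j(t)\rangle\le0$, and (1.2) completes the proof. ∎

We end by comparing the statement with that of [1].

**Remark 2.2.** Theorem 2.1 contains [1, Theorem 2.1], with $\kappa=\xi=L$. The assumption $\alpha\in W^{1,2}(I,\mathbb R)$ made there is relaxed to absolute continuity, since no $L^2$ estimate is used. The constant $L$ involves the fixed horizon $T$, as do the constants constructed in [1]. This dependence cannot be removed: for $H=\mathbb R$, $B_1=B_2=0$, $\rho=\alpha=0$, $f_1=0$ and $f_2(t,p,q)=-p$, one has $x(t)=x_0e^t$.
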